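# Blipping down one cause at a time: structural nested models for competing risks when treatment has no carry-over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural nested models recover the cumulative incidence that would be seen without a time-varying treatment by "blipping down" its effect. A recent proposal does this for one of several competing causes without modeling the effect on the others. We ask when that is possible for a binary treatment without carry-over, which changes a participant's hazards only while it is taken. We consider every effect model that lists, for each interval between visits, the admissible pairs of untreated and treated cause-specific hazards, and that does not fix the untreated hazard of interest. Under arbitrary unmeasured heterogeneity and confounding, such a model identifies the treatment-free cumulative incidence if and only if the effect on the all-cause hazard is additive and the untreated hazard of interest is an affine function of the treated hazards. A model for one cause-specific hazard alone therefore never suffices. For time-homogeneous models with all-cause hazards at most the reciprocal of the follow-up time and at least a twofold range of baseline risk, we determine the worst-case ambiguity up to absolute constants. We also show what the proposed sequential ignorability procedure estimates when hazards are bounded and the effect on the hazard of interest is additive. Up to an error of the order of the visit spacing, it is a separable-effect curve that retains the effect on competing events. Finally, for identifying models with a specified linear part, we give explicit instrumental variable estimators, which are asymptotically Gaussian under instrument relevance and independent censoring.

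**Keywords:** Carry-over effect; Collapsibility; G-estimation; Instrumental variable; Separable effect.

## 1 Introduction

### 1.1 Strain-specific risk in the Antibody Mediated Prevention trials

In the Antibody Mediated Prevention (AMP) trials, HIV-1 infections were classified by the sensitivity of the virus to the study antibody, VRC01 (Corey et al., 2021). Sensitive and insensitive infections compete, and participants could start and stop oral pre-exposure prophylaxis (PrEP) during follow-up. To estimate strain-specific risk without PrEP, Li, Deng and Zhang (2026), henceforth LDZ, introduced the cause-specific structural nested cumulative survival time model (cs-SNCSTM). It replaces the survival function in the ordinary SNCSTM (Seaman et al., 2020; Ying and Tchetgen Tchetgen, 2023) by the subdistribution survival function of Fine and Gray (1999). Its attraction is that a single effect function, for the cause of interest, yields that cause's treatment-free cumulative incidence.

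### 1.2 Carry-over and competing events

The ordinary SNCSTM says that one interval of treatment multiplies the survival curve by a factor that stays constant once the interval ends. With one event type, this means that treatment has no carry-over: later hazards are unchanged. That is a natural approximation for a drug that washes out quickly relative to the spacing of visits.

The cs-SNCSTM keeps the constant factor, but the factor no longer has this meaning. A treatment that prevents competing events leaves more people exposed to the cause of interest, so its consequences keep accruing after it is stopped. This raises the question that we study. *If treatment has no carry-over, which effects can be blipped down, and what does blipping down one cause remove?*

### 1.3 A characterization of the effects that can be blipped down

We first show that in a stratum without carry-over, in which every cause keeps occurring, the cs-SNCSTM holds for all causes only if each interval but the last has zero net effect (Proposition 2.1). We then characterize the models relating treated to untreated hazards that permit blipping down (Theorem 3.1). The characterization needs no smoothness or parametric form. Besides additive effects, it admits effects that *relabel* events, as when a sensitive infection is replaced by an insensitive one. For bounded time-homogeneous models with a twofold range of baseline risk, Theorem 3.2 gives matching upper and lower bounds on what is lost outside this class. Theorem 4.1 shows that, under sequential ignorability (SI) and an additive effect on the cause of interest, finer grids drive the LDZ procedure toward a separable effect in the sense of Stensrud et al. (2022). Section 5 estimates the treatment-free curve with an instrumental variable (IV). These results do not contradict the theorems of LDZ, which take their model as given.

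That additive effects behave well under unmeasured heterogeneity is known (Martinussen and Vansteelandt, 2013; Aalen, Cook and Røysland, 2015), as is the link between collapsibility and affine transformations of distributions (Farewell et al., 2026). The closest converse is due to Knudsen et al. (2025). For one event type and a frailty independent of treatment, they show that the absence of carry-over survives marginalization exactly when treatment and frailty act additively. Our converse concerns identification under confounding, covers competing causes and partly specified effects, and is quantitative. Our estimators build on G-estimation (Robins, 1994) and on the IV methods of Martinussen and Vansteelandt (2020), for competing risks with a time-fixed exposure, and of Ying and Tchetgen Tchetgen (2023), for one event type. Austin, Steyerberg and Putter (2021) noted a different conflict between Fine–Gray models for several causes: the fitted probabilities can sum to more than one.

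All proofs are in the Supplemental Materials.

## 2 Models

### 2.1 Treatments without carry-over

Let $0=t_1<\cdots<t_{K+1}=\tau$ be the visit times and $I_k=[t_k,t_{k+1})$. The first event occurs at time $\tilde T$ and has type $V\in\{1,\ldots,J\}$, with $J\ge2$. Cause 1 is of interest. Put $N^j(t)=\mathbf 1\{\tilde T\le t,V=j\}$, $N=(N^1,\ldots,N^J)^\top$ and $Y(t)=\mathbf 1\{\tilde T>t\}$. For $x\in\mathbb R^J$, write $x_+=\sum_jx_j$ and $x_{-1}=x_+-x_1$.

Let $Z$ be the baseline assignment and $L$ the measured covariates. Let $\bar D=(D_1,\ldots,D_K)\in\{0,1\}^K$ be the uptake that a participant would show by remaining event-free, with $\bar D_k=(D_1,\ldots,D_k)$ and $D(t)=D_k$ on $I_k$. We observe $Z$, $L$, the process $N$ on $[0,\tau]$, and those $D_k$ with $t_k\le\tilde T$. Censoring is deferred to Section 5.

**Assumption 2.1 (No carry-over).** A baseline variable $U$, which contains $L$ and is otherwise unobserved, determines measurable functions $\alpha,\lambda:[0,\tau]\to[0,\infty)^J$, bounded uniformly over participants. Given $U$, the vector of cause-specific hazards under a regime $\bar d$ is $\{1-d(t)\}\alpha(t)+d(t)\lambda(t)$. Given $(U,Z,\bar D)$, the hazards of the factual event are
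$$
\mu(t)=\{1-D(t)\}\alpha(t)+D(t)\lambda(t).
$$

Thus $\alpha$ and $\lambda$ are a participant's hazards off and on treatment. We call a joint law of $(U,Z,\bar D)$, together with these functions, a *population*. Uptake may depend on $U$ in any way. The target is the treatment-free cumulative incidence
$$
F_1^0(t)=\mathbb E\int_0^tS^0(s)\alpha_1(s)\,ds,\qquad S^0(s)=\exp\Big\{-\int_0^s\alpha_+\Big\}. \tag{2.1}
$$

### 2.2 The cs-SNCSTM in the absence of carry-over

Fix a stratum of baseline variables. Let $F_j(t\mid t_k;\bar d)$ be the cause-$j$ cumulative incidence under $\bar d$ among those event-free at $t_k$. The cs-SNCSTM for cause $j$ states that, for all $k$, $\bar d_k$ and $t\in[t_k,\tau]$,
$$
\frac{1-F_j(t\mid t_k;\bar d_k,\bar0)}{1-F_j(t\mid t_k;\bar d_{k-1},\bar0)}=\exp\{-d_kA_{jk}(t\wedge t_{k+1})\}, \tag{2.2}
$$
where $A_{jk}(t)=B_j(t)-B_j(t_k)$ for a cumulative effect $B_j$. LDZ impose this stratum-specific form for both causes in their simulations, and they fit their model to both causes in AMP.

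**Proposition 2.1.** *Suppose Assumption 2.1 holds, with $\alpha$ and $\lambda$ non-random in the stratum. Fix $k<K$, and suppose $\int_{t_{k+1}}^\tau\alpha_j>0$ for every $j$.*

*(a) If (2.2) holds for cause 1, then $A_{1k}(t_{k+1})=\int_{I_k}(\lambda_+-\alpha_+)$.*

*(b) If (2.2) holds for every cause, then $A_{jk}(t_{k+1})=0$ for every $j$. In particular, constant effects $B_j(t)=\beta_jt$ must all be zero.*

By (a), the model for cause 1 also specifies the all-cause effect. By (b), nonzero constant effects in models for all causes require carry-over within the stratum. In a coarser stratum, selection on $U$ can mimic carry-over, so the proposition does not exclude a marginal version of (2.2) in a particular population.

## 3 Effects that can be blipped down

### 3.1 A necessary and sufficient condition

An *effect model* is a list of sets $\mathcal R_1,\ldots,\mathcal R_K\subset[0,\infty)^J\times[0,\infty)^J$. A population obeys it if $(\alpha(t),\lambda(t))\in\mathcal R_k$ for every participant and every $t\in I_k$. The sets are arbitrary. They can express proportional hazards, leave some causes unrestricted, or allow a range of individual effects.

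We say that cause 1 *can be blipped down* if any two populations that obey the model and have the same observed-data law have the same curve $F_1^0$. Effect parameters are treated as known here, which strengthens the negative conclusions.

For bounded functions $b$, $c$ and $w$, the last with values in $\mathbb R^J$, define the observable processes
$$
W(t)=\exp\Big\{\int_0^tD(s)b(s)\,ds\Big\},\qquad dN^w=(1-D)\,dN^1+D\,w^\top dN,
$$
$$
\Psi(t)=\int_0^tW(s)\{dN^w(s)-D(s)Y(s)c(s)\,ds\}.
$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $\alpha_1$ is not constant on any $\mathcal R_k$. Cause 1 can be blipped down if and only if, for each $k$, there are $b_k,c_k\in\mathbb R$ and $w_k\in\mathbb R^J$ such that every $(\alpha,\lambda)\in\mathcal R_k$ satisfies*
$$
\lambda_+-\alpha_+=b_k, \tag{3.1}
$$
$$
\alpha_1=w_k^\top\lambda-c_k. \tag{3.2}
$$
*In that case $F_1^0(t)=\mathbb E\Psi(t)$, with $(b,c,w)=(b_k,c_k,w_k)$ on $I_k$.*

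*The conditions remain necessary if $Z$ is independent of $U$ and $(Z,\bar D)$ has any prescribed law under which $P(\bar D=\bar1\mid Z)$ is bounded away from zero.*

A model that restricts only $(\alpha_1,\lambda_1)$ violates (3.1). Hence no such model, on any scale, permits blipping down. On the other hand, two equations suffice however many causes there are.

**Proposition 3.1.** *Suppose Assumption 2.1 holds and each $\mathcal R_k$ is the graph of a map $\lambda=\Phi_k(\alpha)$ whose domain has non-empty interior. All causes can be blipped down if and only if, for each $k$,*
$$
\Phi_k(\alpha)=P_k\alpha+\beta_k
$$
*for a vector $\beta_k$ and an invertible matrix $P_k$ whose columns sum to one. If the domain is $[0,\infty)^J$, the entries of $P_k$ and $\beta_k$ are non-negative.*

In the last case, treatment does exactly two things. It relabels a type-$j$ event as type $i$ with probability $(P_k)_{ij}$, and it adds events at rates $\beta_k$. Negative entries, and hence protection against all causes, are possible on smaller domains.

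### 3.2 Ambiguity under other models

Suppose $\mathcal R_k=\mathcal R$ for all $k$. Measure the failures of (3.2) and (3.1) by
$$
\varepsilon_1=\inf_{w,c}\sup_{\mathcal R}|\alpha_1-w^\top\lambda+c|,\qquad
\varepsilon_2=\sup_{\mathcal R}(\lambda_+-\alpha_+)-\inf_{\mathcal R}(\lambda_+-\alpha_+).
$$
Let $\Delta$ be the supremum of the uniform distance between the curves $F_1^0$ of two populations that obey the model and have the same observed-data law.

**Theorem 3.2.** *Suppose Assumption 2.1 holds, $\alpha_+,\lambda_+\le1/\tau$ on $\mathcal R$, and $\inf_{\mathcal R}\alpha_1\le\bar a/2$, where $\bar a=\sup_{\mathcal R}\alpha_1>0$. Put $\rho=\tau\varepsilon_1+\tau^2\bar a\varepsilon_2$. Then*
$$
\rho/160\le\Delta\le4\rho .
$$
*Moreover, for suitable constants $(b,c,w)$, every population obeying the model satisfies $\sup_t|\mathbb E\Psi(t)-F_1^0(t)|\le2\rho$.*

Every functional of the observed-data law has worst-case error at least $\Delta/2$. For each model covered by Theorem 3.2, the blip-down formula is therefore within an absolute constant of the best possible. We have not optimized the constants.

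**Remark 3.1.** Prevention efficacy is often expressed as $\lambda_1=(1-\mathrm{PE})\alpha_1$ and $\lambda_2=\alpha_2$, with $0<\mathrm{PE}<1$. If $\alpha_1$ ranges over $[0,\bar a]$, then $\varepsilon_1=0$ and $\varepsilon_2=\mathrm{PE}\,\bar a$. Under the bound on hazards, the ambiguity has exact order $\mathrm{PE}\,(\tau\bar a)^2$. It vanishes if the blocked infections reappear as cause 2.

## 4 Sequential ignorability-based methods

### 4.1 What a model for one cause identifies

Suppose the action of treatment on cause 1 is switched off, while uptake and the action on competing causes are left as they are. The cumulative incidence becomes
$$
F_1^*(t)=\mathbb E\int_0^tS^*(s)\alpha_1(s)\,ds,\qquad S^*(s)=\exp\Big\{-\int_0^s(\alpha_1+\mu_{-1})\Big\}. \tag{4.1}
$$
Its contrast with the factual curve is a separable direct effect, and its contrast with $F_1^0$ is a separable indirect effect (Stensrud et al., 2022). Here the component acting on competing events follows natural uptake.

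**Proposition 4.1.** *Under the assumptions of Theorem 3.1, the effect model and the observed-data law determine $F_1^*$ if and only if $\lambda_1-\alpha_1$ is constant on each $\mathcal R_k$.*

### 4.2 The limit of the cs-SNCSTM procedure

We now examine the SI procedure of LDZ at the population level, with the true propensity scores. For $t\in I_k$, let $\check Y(t)=\mathbf 1\{\tilde T\ge t_k\}\{1-N^1(t-)\}$. Put $H_k=(\bar D_{k-1},Z,L)$ and $p_k=P(D_k=1\mid H_k,\tilde T\ge t_k)$. With $A(t)=B(t)-B(t_k)$, their moment equation is
$$
\mathbb E\Big[\Big\{D_k-\frac{p_ke^{-A(t)}}{p_ke^{-A(t)}+1-p_k}\Big\}\check Y(t)\{dN^1(t)-D_k\,dB(t)\}\Big]=0. \tag{4.2}
$$
Let $h=\max_k(t_{k+1}-t_k)$, let $B^h$ solve (4.2) with $B^h(0)=0$, and put $W^h(t)=\exp\{\int_0^tD\,dB^h\}$. Their blipped-down curve $F_1^h$ is given on $I_k$ by
$$
1-F_1^h(t)=\mathbb E\Big[\sum_{l<k}\mathbf 1\{\tilde T\in I_l,V\ne1\}W^h(t_{l+1})+\check Y(t)W^h(t)\Big], \tag{4.3}
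$$
and at $\tau$ by continuity.

**Assumption 4.1 (Sequential ignorability).** For each $k$, $D_k\perp U\mid H_k,\tilde T\ge t_k$, and $P(\tilde T\ge t_k,\ 0<p_k<1)>0$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 4.1 hold, $\alpha_+,\lambda_+\le M$, and $\lambda_1(t)-\alpha_1(t)=\beta(t)$ is non-random. If $Mh\le1/5$, then (4.2) has a unique absolutely continuous solution with $B^h(0)=0$. With $\delta=4M^2\tau h$,*
$$
\sup_{t\le\tau}\Big|B^h(t)-\int_0^t\beta\Big|\le\delta,\qquad
\sup_{t\le\tau}|F_1^h(t)-F_1^*(t)|\le3\delta e^\delta .
$$

The effect on competing causes is unrestricted apart from the bound $M$, and the causes may share unmeasured risk factors. The bounds do not involve the propensity scores, so they persist when switching becomes rare on fine grids.

LDZ suggest refining the grid when uptake is measured more often. Under the assumptions above, doing so makes their effect function approach the cumulative cause-specific hazard difference and their curve approach $F_1^*$. The entire indirect effect $F_1^*-F_1^0$ then remains as bias for the treatment-free curve.

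## 5 Instrumental variable-based methods

### 5.1 Identification assumptions and moment equations

We now let the effects be unknown and allow a censoring time $C$. In this section $N^j(t)=\mathbf 1\{\tilde T\le t\wedge C,V=j\}$, $Y(t)=\mathbf 1\{\tilde T\wedge C>t\}$ and $G(t)=P(C>t)$.

**Assumption 5.1 (Effect model).** For a specified vector $w$ and unknown bounded non-random functions $b$ and $c$, we have $\lambda_+(t)-\alpha_+(t)=b(t)$ and $\alpha_1(t)=w^\top\lambda(t)-c(t)$.

The choice $w=(1,0,\ldots,0)^\top$ makes the effect on cause 1 additive. Other choices allow relabeling. Put $B(t)=\int_0^tb$, $\Gamma(t)=\int_0^tc$, $Z^c=Z-\mathbb EZ$ and
$$
a_{kd}(t)=\mathbb E[Z^cW(t_k)Y(t)\mathbf 1\{D_k=d\}],\qquad t\in[t_k,t_{k+1}].
$$

**Assumption 5.2 (Randomization and relevance).** $Z$ is bounded and independent of $U$, and each $a_{k1}$ has no zero on $[t_k,t_{k+1}]$.

**Assumption 5.3 (Independent censoring).** $C$ is independent of $(U,Z,\bar D,\tilde T,V)$, $G$ is continuous, $G(0)=1$ and $G(\tau)>0$.

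The exclusion restriction is already part of Assumption 2.1.

**Theorem 5.1.** *Under Assumptions 2.1 and 5.1–5.3, for $t\in[t_k,t_{k+1}]$,*
$$
B(t)=B(t_k)+\log\{-a_{k0}(t)/a_{k1}(t)\}, \tag{5.1}
$$
$$
\Gamma(t)=\int_0^t\frac{\mathbb E[Z^cW(s)\,dN^w(s)]}{\mathbb E[Z^cW(s)D(s)Y(s)]}, \tag{5.2}
$$
$$
F_1^0(t)=\int_0^t\frac{\mathbb E[W(s)\{dN^w(s)-D(s)Y(s)\,d\Gamma(s)\}]}{G(s)}. \tag{5.3}
$$

Since $a_{kd}$ involves $B$ only up to $t_k$, equation (5.1) identifies $B$ in $K$ explicit steps.

**Remark 5.1 (Strain replacement).** Sieve analysis distinguishes effects on acquisition from effects on the virus that is eventually observed (Edlefsen, Gilbert and Rolland, 2013). A model with both is $\lambda_1=(1-\theta)\alpha_1+b(t)$, $\lambda_2=\alpha_2+\theta\alpha_1$, where $J=2$ and $0\le\theta<1$. Here $\theta$ need not be specified. Equation (5.1) does not involve it, and
$$
1-\theta=-\frac{\mathbb E[Z^c\int_0^\tau WD\,(dN^1-Y\,dB)]}{\mathbb E[Z^c\int_0^\tau W(1-D)\,dN^1]} \tag{5.4}
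$$
whenever the denominator is nonzero.

### 5.2 Estimation and inference

Given $n$ independent participants, define $\hat B$, $\hat\Gamma$ and $\hat F_1^0$ successively from (5.1)–(5.3). Replace expectations by sample means, $Z^c$ by $Z$ minus its sample mean, and $G$ by its Kaplan–Meier estimator.

**Proposition 5.1.** *Under the assumptions of Theorem 5.1, with the grid fixed, the estimators are well defined with probability tending to one. The process $\sqrt n(\hat B-B,\hat\Gamma-\Gamma,\hat F_1^0-F_1^0)$ converges weakly in $\ell^\infty([0,\tau])^3$ to a mean-zero Gaussian process, whose law is consistently estimated by the nonparametric bootstrap.*

## 6 Numerical example

Take $\tau=1$, constant hazards $\alpha=(1/2,1/2)$ and $\lambda=(1/2,3/2)$, and $K$ intervals of length $h=1/K$. Let the $D_k$ be independent fair coin flips. There is no confounding or heterogeneity, and treatment acts only on the competing cause.

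The cause-1 probabilities over one untreated and one treated interval are $u_0=(1-e^{-h})/2$ and $u_1=(1-e^{-2h})/4$. Equation (4.2) is solved by taking $e^{A}$ to be the ratio of the untreated to the treated subdistribution survival function within the interval; see (A.4). Substitution in (4.3) gives
$$
F_1^h(1)=u_0\frac{1-r^K}{1-r},\qquad r=\frac{e^{-h}}2+\frac{e^{-2h}}2\cdot\frac{1-u_0}{1-u_1}.
$$

**Table 1.** Cause-1 cumulative incidence at $t=1$. Entries are population values, rounded.

| $K$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Factual | 0.266 | 0.264 | 0.261 | 0.260 | 0.259 |
| Blipped down by (4.3) | 0.316 | 0.291 | 0.272 | 0.265 | 0.259 |
| Treatment-free | 0.316 | 0.316 | 0.316 | 0.316 | 0.316 |

With one interval the procedure is exact. With ten, it recovers about one tenth of the change caused by withholding treatment. The formula of Theorem 3.1, with $b=1$, $c=0$ and $w=(1,0)^\top$, is exact on every grid.

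## 7 Discussion

For a treatment without carry-over, the hazard model needed depends on the estimand. The separable curve $F_1^*$ requires an additive effect on the cause of interest and nothing about the other causes. The treatment-free curve $F_1^0$ requires an additive all-cause effect and one affine equation.

We have not reanalyzed the AMP data, and the gap between the two curves may be small there. If $\int_0^\tau|\lambda_{-1}-\alpha_{-1}|\le\kappa$ for every participant, then (2.1) and (4.1) give $|F_1^*-F_1^0|\le(e^\kappa-1)F_1^0$. The distinction matters most when competing events are common and affected by treatment, as with death in older cohorts.

Our necessity results use heterogeneity that may change over time in an unrestricted way. A parametric frailty model, or a trial arm in which nobody is treated, can identify $F_1^0$ by other means. So can the g-formula under sequential ignorability and positivity. We have not characterized effect models with carry-over, and we make no efficiency claim for the estimators of Section 5.

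---

# Supplemental Materials

## A Proofs

Throughout, $g=\lambda_+-\alpha_+$, and $S(t)=\exp\{-\int_0^t\mu_+\}$ is the factual survival probability given $(U,Z,\bar D)$.

### A.1 Proof of Proposition 2.1

Consider a person who is event-free at $t_k$ and has $d_k=d$. Let $p_j^d$ be the probability of a type-$j$ event in $I_k$, and $s^d>0$ the probability of no event in $I_k$. Let $\phi_j(t)$ be the untreated cause-$j$ cumulative incidence among those event-free at $t_{k+1}$. Without carry-over, $\phi_j$ does not depend on earlier treatment. With $a_j=A_{jk}(t_{k+1})$, equation (2.2) for $t\ge t_{k+1}$ reads
$$
1-p_j^1-s^1\phi_j(t)=e^{-a_j}\{1-p_j^0-s^0\phi_j(t)\}.
$$
Since $\phi_j(t_{k+1})=0<\phi_j(\tau)$,
$$
1-p_j^1=e^{-a_j}(1-p_j^0),\qquad s^1=e^{-a_j}s^0 .
$$
The second identity is (a). If it holds for all $j$, the $a_j$ have a common value $a$. Summing the first identity over $j$ gives $J-1+s^1=e^{-a}(J-1+s^0)$. Subtracting the second leaves $J-1=e^{-a}(J-1)$, so $a=0$. ∎

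### A.2 Four lemmas

**Lemma A.1.** *In any population, and for any bounded $b,c,w$,*
$$
\mathbb E[W(t)Y(t)\mid U,Z,\bar D]=S^0(t)e^{-\int_0^tD(g-b)},
$$
$$
\mathbb E[\Psi(t)\mid U,Z,\bar D]=\int_0^tS^0(s)e^{-\int_0^sD(g-b)}\{\alpha_1+D(w^\top\lambda-c-\alpha_1)\}(s)\,ds. \tag{A.1}
$$

*Proof.* Conditionally, $Y(s)$ has mean $S(s)=S^0(s)e^{-\int_0^sDg}$, the increment $dN(s)$ has mean $S(s)\mu(s)\,ds$, and $W$ is non-random. Substitute these into the definitions. ∎

A *path law* $Q$ is a probability law for the function $t\mapsto(\alpha(t),\lambda(t))$. Write $F_Q$ for the curve (2.1) under $Q$. Two path laws are *indistinguishable* if they give the same law of $N$ on $[0,\tau]$ under continuous treatment.

In the next two lemmas, $I=[u,u+2\ell)$ is an interval on which the admissible set is $\mathcal R$. Outside $I$, all paths follow one common admissible step function. Let $\sigma>0$ be the resulting untreated survival probability at $u$. Superscripts on $\alpha,\lambda,g$ refer to points $r^i\in\mathcal R$.

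**Lemma A.2.** *For any $r^1,\ldots,r^4\in\mathcal R$, there are indistinguishable admissible path laws $Q,Q'$ such that, for $0\le x\le\ell$,*
$$
(F_Q-F_{Q'})(u+\ell+x)=\sigma\,\frac{e^{\ell g^1}-e^{\ell g^2}}{e^{\ell\lambda_+^1}+e^{\ell\lambda_+^2}}\int_0^x\big(\alpha_1^3e^{-v\alpha_+^3}-\alpha_1^4e^{-v\alpha_+^4}\big)\,dv. \tag{A.2}
$$

*Proof.* Put $m=(e^{\ell\lambda_+^1}+e^{\ell\lambda_+^2})^{-1}$. Form groups $i=1,2$ with probabilities $me^{\ell\lambda_+^i}$, and give group $i$ the hazards $r^i$ on the first half of $I$. On the second half, give the two groups $r^3$ and $r^4$ under $Q$, and $r^4$ and $r^3$ under $Q'$.

The two laws agree up to the midpoint. Under treatment, each group contributes the same fraction $m$ of those event-free at $u$ to the survivors at the midpoint. Exchanging their futures therefore leaves the event law unchanged. Without treatment, the surviving masses at the midpoint are $\sigma me^{\ell g^1}$ and $\sigma me^{\ell g^2}$, which gives (A.2). ∎

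**Lemma A.3.** *Let $p$ be a probability vector on finitely many points $r^i\in\mathcal R$, and put $\bar\lambda=\sum_ip_i\lambda^i$ and $\bar\alpha_1=\sum_ip_i\alpha_1^i$. There is an admissible path law $Q_p$ whose event law under continuous treatment depends on $p$ only through $\bar\lambda$, and for which*
$$
\mathbb E\Big[\alpha_1(u+x)\exp\Big\{-\int_u^{u+x}\lambda_+\Big\}\Big]=\bar\alpha_1e^{-x\bar\lambda_+},\qquad 0\le x<2\ell. \tag{A.3}
$$
*The right derivative of $F_{Q_p}$ at $u$ is $\sigma\bar\alpha_1$.*

*Proof.* Let $m=\max_i\lambda_+^i$. On $I$, let the path be a Markov chain on the points $r^i$, started from $p$. In state $i$, the state is redrawn from $p$ at rate $m-\lambda_+^i$. The entire path is generated at baseline, independently of treatment.

Under treatment, let $q_i(x)$ be the probability of being event-free and in state $i$ at $u+x$, given no event by $u$. The forward equations are
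$$
q_i'=-mq_i+p_i\sum_l(m-\lambda_+^l)q_l,\qquad q_i(0)=p_i .
$$
Their solution is $q_i(x)=p_ie^{-x\bar\lambda_+}$. The cause-$j$ subdensity is thus $\sum_iq_i(x)\lambda_j^i=\bar\lambda_je^{-x\bar\lambda_+}$, which proves the first claim. The left side of (A.3) equals $\sum_iq_i(x)\alpha_1^i$. The last claim follows from (2.1), right continuity of the paths and bounded convergence. ∎

**Lemma A.4.** *If $\alpha_1$ is not an affine function of $\lambda$ on $\mathcal R$, there are finitely supported probabilities $p,p'$ on $\mathcal R$ with equal means of $\lambda$ and different means of $\alpha_1$. If $\mathcal R$ is bounded and $0\le\varepsilon<\varepsilon_1$, the difference can be made at least $2\varepsilon$.*

*Proof.* Give the finitely supported signed measures $\nu$ on $\mathcal R$ the norm $\|\nu\|=\sum_r|\nu\{r\}|$. Let $\mathcal N$ be the subspace on which $\int d\nu=0$ and $\int\lambda\,d\nu=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence a function whose integral vanishes on $\mathcal N$ is affine in $\lambda$.

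If $\alpha_1$ is not affine, some $\nu\in\mathcal N$ of norm one therefore has $\int\alpha_1\,d\nu>0$. Take $p=2\nu^+$ and $p'=2\nu^-$. These are probabilities with equal means of $\lambda$, and their means of $\alpha_1$ differ by $2\int\alpha_1\,d\nu$.

For bounded $\mathcal R$, let $\kappa$ be the norm of $\nu\mapsto\int\alpha_1\,d\nu$ on $\mathcal N$. By the Hahn–Banach theorem, this functional agrees on $\mathcal N$ with integration of a function $f$ satisfying $|f|\le\kappa$. Then $\alpha_1-f$ is affine, so $\varepsilon_1\le\kappa$. This gives the second claim. ∎

### A.3 Proof of Theorem 3.1

Under (3.1) and (3.2), the right side of (A.1) is $\int_0^tS^0\alpha_1$. Taking expectations proves sufficiency.

Suppose (3.1) fails on $\mathcal R_k$. Apply Lemma A.2 on $I_k$ with $g^1\ne g^2$ and $\alpha_1^3\ne\alpha_1^4$. Then (A.2) is nonzero for small $x>0$. If instead (3.2) fails, take $p,p'$ from Lemma A.4. By Lemma A.3, $Q_p$ and $Q_{p'}$ are indistinguishable, and their treatment-free curves have different right derivatives at $t_k$. In either case we obtain indistinguishable admissible laws $Q,Q'$ with $F_Q\ne F_{Q'}$.

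Let $\pi(\bar d\mid z)$ be the prescribed law of uptake, with $\pi(\bar1\mid z)\ge\eta>0$, and put $\bar Q=(Q+Q')/2$. Take $L$ constant and let $U$ be the path. Define two populations by giving $(U,\bar D)$, conditionally on $Z=z$, the laws
$$
\pi(\bar d\mid z)\,\bar Q\ \pm\ \frac\eta4\,\mathbf 1\{\bar d=\bar1\}\,(Q-Q').
$$
These are probability laws because $|Q-Q'|\le2\bar Q$ and $Q-Q'$ has total mass zero. In both, uptake has law $\pi$ and $U$ is independent of $Z$. They differ only among the continuously treated, by a multiple of $Q-Q'$, so their observed-data laws coincide. Their treatment-free curves differ by $\eta(F_Q-F_{Q'})/2$. ∎

### A.4 Proof of Proposition 3.1

Fix $k$. No $\alpha_j$ is constant on the domain. If all causes can be blipped down, Theorem 3.1 gives a matrix $R$, a vector $c$ and a number $b$ with $\alpha=R\Phi_k(\alpha)-c$ and $\Phi_k(\alpha)_+=\alpha_++b$. The range of $R$ contains an open set, so $R$ is invertible. Thus $\Phi_k(\alpha)=P_k\alpha+\beta_k$, with $P_k=R^{-1}$ and $\beta_k=R^{-1}c$. The identity for the sums holds on an open set, so the columns of $P_k$ sum to one.

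Conversely, such a map satisfies (3.1), and inverting it gives (3.2) for every cause. On the full orthant, $\alpha=0$ gives $\beta_k\ge0$, and letting one coordinate of $\alpha$ tend to infinity gives $P_k\ge0$. ∎

### A.5 Proof of Theorem 3.2

Rescale time so that $\tau=1$. Then $|g|\le1$ and $\varepsilon_2\le2$. Let $b$ be the midpoint of $\inf g$ and $\sup g$, so that $|b|\le1$ and $|g-b|\le\varepsilon_2/2\le1$. We use $|e^y-1|\le2|y|$ for $|y|\le1$.

**Step 1: upper bound.** The affine functions of $\lambda$ form a finite-dimensional space of bounded functions on $\mathcal R$, so some $(w,c)$ attains $\varepsilon_1$. By (A.1),
$$
|\mathbb E\Psi(t)-F_1^0(t)|\le\int_0^1(\bar a\varepsilon_2s+e^s\varepsilon_1)\,ds\le2\rho .
$$
Since $\mathbb E\Psi$ depends only on the observed-data law, $\Delta\le4\rho$.

**Step 2: the term in $\varepsilon_2$.** For the lower bounds, let everyone be treated continuously and take $I=[0,1)$, so that $\sigma=1$ and $\ell=1/2$. The fraction in (A.2) has absolute value at least $|g^1-g^2|/(4e)$. At $x=1/2$, the integral is at least $(1-e^{-1/2})\alpha_1^3-\alpha_1^4/2$.

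Let $|g^1-g^2|\to\varepsilon_2$, $\alpha_1^3\to\bar a$ and $\alpha_1^4\to\inf\alpha_1\le\bar a/2$. Since $3/4-e^{-1/2}>1/7$,
$$
\bar a\varepsilon_2\le28e\,\Delta\le77\Delta .
$$

**Step 3: the term in $\varepsilon_1$.** Suppose $\varepsilon_1>\bar a\varepsilon_2$, and take $\varepsilon$ strictly between them. Choose $p,p'$ from Lemma A.4, with $p$ having the larger mean of $\alpha_1$. Along every path,
$$
S^0(s)=e^{-\int_0^s\lambda_+}\,e^{bs}\,e^{\int_0^s(g-b)},
$$
and the last factor is within $\varepsilon_2$ of one. Put $\chi=\int_0^1e^{(b-\bar\lambda_+)s}ds$. This number is the same for $p$ and $p'$, and $\chi\ge\int_0^1e^{-2s}ds>2/5$. By (A.3),
$$
|F_{Q_p}(1)-\chi\bar\alpha_1|\le\chi\bar a\varepsilon_2,
$$
and likewise for $p'$. Hence $\Delta\ge2\chi(\varepsilon-\bar a\varepsilon_2)$. Letting $\varepsilon\uparrow\varepsilon_1$ gives $\varepsilon_1\le5\Delta/4+\bar a\varepsilon_2$. This inequality is trivial if $\varepsilon_1\le\bar a\varepsilon_2$.

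Steps 2 and 3 give $\rho\le(5/4+154)\Delta\le160\Delta$. ∎

### A.6 Proof of Proposition 4.1

If $\lambda_1-\alpha_1=\beta(t)$ is specified by the model, then $S(s)e^{\int_0^sD\beta}=S^*(s)$ and $\mu_1-D\beta=\alpha_1$. Conditioning as in Lemma A.1 gives
$$
F_1^*(t)=\mathbb E\int_0^te^{\int_0^sD\beta}\{dN^1(s)-D(s)Y(s)\beta(s)\,ds\}.
$$
Conversely, under continuous treatment, $F_1^*$ is (2.1) with $\alpha$ replaced by $(\alpha_1,\lambda_2,\ldots,\lambda_J)$. This replacement turns $g$ into $\lambda_1-\alpha_1$. If that difference is not constant on some $\mathcal R_k$, Lemma A.2 gives two continuously treated populations with the same observed-data law and different $F_1^*$. ∎

### A.7 Proof of Theorem 4.1

**Step 1: the moment equation.** Fix $k$ and put $x=t-t_k$. Write $\mathbb E_k$ for expectation given $H_k$ and $\tilde T\ge t_k$. By Assumption 4.1, the conditional cause-1 subdensities on $I_k$ for $D_k=0$ and $D_k=1$ are
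$$
f_0(t)=\mathbb E_k\big[\alpha_1(t)e^{-\int_{t_k}^t\alpha_+}\big],\qquad
f_1(t)=\mathbb E_k\big[\lambda_1(t)e^{-\int_{t_k}^t\lambda_+}\big].
$$
Both lie in $[0,M]$. Put $\varphi(t)=\int_{t_k}^tf_1$, so that $\varphi(t)\le Mx\le1/5$. Averaging over $D_k$ turns (4.2) into
$$
A'=\frac{\mathbb E[\omega\,(f_1-e^{-A}f_0)]}{\mathbb E[\omega\,(1-\varphi)]},\qquad
\omega=\frac{\mathbf 1\{\tilde T\ge t_k\}\,p_k(1-p_k)}{p_ke^{-A}+1-p_k},\qquad A(t_k)=0. \tag{A.4}
$$
Here $\omega\ge0$ and $\mathbb E\omega>0$. The right side is measurable in $t$, and it is locally bounded and locally Lipschitz in $A$, uniformly in $t$. There is therefore a unique local absolutely continuous solution.

While $|A|\le2/5$, we have $|A'|\le(5/4)e^{2/5}M<2M$. As $2Mh\le2/5$, the solution extends over the whole interval, with $|A'|\le2M$ and $|A|\le2Mx$. In particular $|1-e^{-A}|\le e^{2/5}|A|\le3Mx$.

**Step 2: the effect function.** Since $\lambda_1-\alpha_1=\beta$,
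$$
f_1-f_0-\beta=\mathbb E_k\big[\alpha_1(1-e^{-\int_{t_k}^t\alpha_+})\big]-\mathbb E_k\big[\lambda_1(1-e^{-\int_{t_k}^t\lambda_+})\big].
$$
Each term on the right lies in $[0,M^2x]$. Also $|\beta|\le M$. By (A.4),
$$
|A'-\beta|=\frac{\big|\mathbb E[\omega\{(f_1-f_0-\beta)+(1-e^{-A})f_0+\beta\varphi\}]\big|}{\mathbb E[\omega(1-\varphi)]}\le\frac54(1+3+1)M^2x .
$$
Let $\beta^h$ be the derivative of $B^h$. Summing over the intervals gives
$$
\int_0^\tau|\beta^h-\beta|\le\tfrac{25}{8}M^2h\tau\le\delta,
$$
which proves the first bound.

**Step 3: the blipped-down curve.** Given $(U,Z,\bar D)$, the mean of $\check Y(t)$ on $I_k$ is $S(t)+R(t)$, where
$$
R(t)=\int_{t_k}^tS\mu_{-1}\le MxS(t_k).
$$
The derivative of $S+R$ is $-S\mu_1$. The conditional mean of the bracket in (4.3) equals one at zero. It is continuous at each visit, because the term $R(t_{k+1}-)W^h(t_{k+1})$ passes into the sum. Differentiating within intervals and integrating gives
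$$
F_1^h(t)=\mathbb E\int_0^t\big\{SW^h\alpha_1+SW^hD(\beta-\beta^h)-RW^hD\beta^h\big\}\,ds. \tag{A.5}
$$
Now $SW^h=S^*\exp\{\int D(\beta^h-\beta)\}$ lies between $e^{-\delta}S^*$ and $e^\delta S^*$, and $S^*\le1$. The first term of (A.5) thus differs from $F_1^*(t)\le1$ by at most $e^\delta-1\le\delta e^\delta$. The second has absolute value at most $\delta e^\delta$. For the third,
$$
RW^h|\beta^h|\le Mx\cdot S(t_k)W^h(t_k)\cdot e^{2/5}\cdot2M\le3M^2xe^\delta,
$$
whose integral is at most $(3/2)M^2h\tau e^\delta\le\delta e^\delta$. Adding the three bounds completes the proof. ∎

### A.8 Proof of Theorem 5.1 and Remark 5.1

Independent censoring multiplies the conditional means of $Y(s)$ and $dN(s)$ by $G(s)$. Under Assumption 5.1, the calculation in Lemma A.1 gives
$$
\mathbb E[W(s)Y(s)\mid U,Z,\bar D]=G(s)S^0(s), \tag{A.6}
$$
$$
\mathbb E[W(s)\{dN^w(s)-D(s)Y(s)\,d\Gamma(s)\}\mid U,Z,\bar D]=G(s)S^0(s)\alpha_1(s)\,ds. \tag{A.7}
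$$
The right sides are functions of $U$, so their products with $Z^c$ have mean zero. From (A.6),
$$
a_{k0}(t)+e^{B(t)-B(t_k)}a_{k1}(t)=0,
$$
which is (5.1). From (A.7) we obtain (5.2), whose denominator on $I_k$ is $e^{B(s)-B(t_k)}a_{k1}(s)$. The function $a_{k1}$ is continuous and has no zero on a compact interval, so this denominator is bounded away from zero. Dividing (A.7) by $G$, taking expectations and integrating gives (5.3).

In Remark 5.1, Assumption 5.1 holds with $w=(1/(1-\theta),0)^\top$ and $c=b/(1-\theta)$. Multiply (A.7) by $Z^c$, take expectations, integrate over $[0,\tau]$ and solve for $1-\theta$. This gives (5.4). ∎

### A.9 Proof of Proposition 5.1

We use the following results from van der Vaart and Wellner (1996).

1. The map $(f_1,f_2)\mapsto\int_{(a,\cdot]}f_1\,df_2$, on pairs of càdlàg functions with the total variation of $f_2$ bounded by a fixed constant, is Hadamard differentiable in the uniform norm wherever $f_1$ has finite variation (Lemma 3.9.17).
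2. The Kaplan–Meier estimator is a Hadamard differentiable function of the empirical counting and at-risk processes, on an interval where the at-risk probability is positive (Section 3.9.4).
3. Hadamard differentiability is preserved under composition. It transfers weak convergence and bootstrap consistency from the empirical process (Lemma 3.9.3 and Theorems 3.9.4 and 3.9.11).

For each $k$, $j$, $\bar d\in\{0,1\}^k$ and $\zeta\in\{1,Z\}$, consider the sample means of
$$
\zeta\,\mathbf 1\{\bar D_k=\bar d\}\,Y(t),\qquad
\zeta\,\mathbf 1\{\bar D_k=\bar d\}\{N^j(t)-N^j(t_k)\},\qquad t\in[t_k,t_{k+1}].
$$
These are observable, since both expressions vanish unless the participant is at risk at $t_k$. Each is indexed by a bounded variable times indicators of intervals, which is a Donsker class. Each has total variation at most $\sup|\zeta|$. Adjoin the sample mean of $Z$ and the processes defining $\hat G$. This finite collection, centered and scaled by $\sqrt n$, converges jointly to a mean-zero Gaussian limit, and its bootstrap is consistent.

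On $\{\bar D_k=\bar d\}$, the weight $W(t)$ is the exponential of a fixed linear combination of $B(t_1),\ldots,B(t_k),B(t)$. By induction on $k$, equation (5.1) expresses $\hat B$ through the collection above by finitely many evaluations, sums, products, quotients, exponentials and logarithms. At the population values, each denominator and each argument of a logarithm is bounded away from zero. These operations are therefore defined and Hadamard differentiable on a uniform neighborhood, which contains the empirical values with probability tending to one.

Equations (5.2) and (5.3) add finitely many operations of the same kind and finitely many integrals of the form in item 1. Their population integrands have finite variation. The integrators are the counting-process means above, their versions with centered $Z$, and $\hat\Gamma$. On a sufficiently small neighborhood the integrands in (5.2) are uniformly bounded, so the total variation of $\hat\Gamma$ is bounded by a fixed constant. Items 1 and 2 therefore apply to every step. By Theorem 5.1, the composite map takes the value $(B,\Gamma,F_1^0)$ at the population processes. Item 3 completes the proof. ∎
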